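# Independently Rotated Quantizers Are Layered Gaussian Codes: The Exact Bit Cost of Doubly Stochastic Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Many gradient compressors give each worker its own rotation-invariant random codebook, and the server averages the decoded vectors. We determine what such codebooks can achieve in high dimension when the encoders are arbitrary and the server may decode all messages jointly. Every independently rotated encoder is summarized by one function of one variable. These functions give the joint entropy of the messages and a sharp bound on the estimation error, through a single variational formula that holds for any number of workers and any correlation between their inputs. Two exact results follow. We obtain the minimax rate of federated averaging with independent, identically distributed invariant compressors, for every number of workers and every accuracy; it is strictly below the rate of unbiased averaging. We also show that, under independent rotations, Gaussian Berger–Tung coding is optimal for every covariance and every quadratic loss.

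## 1 Introduction

In a round of Federated Learning, $K$ workers hold vectors $x_1,\dots,x_K$ in the unit ball of $\mathbb R^d$. Each sends one message to a server, which must estimate

$$\bar x=\frac1K\sum_{k=1}^K x_k. \tag{1}$$

Logarithms are natural, and a message has *rate* $R$ if it takes at most $e^{Rd}$ values.

The DoStoVoQ paper [1] gives every worker an independent, unitarily invariant codebook. Its analysis, like those of DRIVE and EDEN [2], rests on the relative variance $\omega$ of one unbiased compressor: averaging yields the error $\omega/K$. The best value of $\omega$ at rate $R$ is asymptotically $(e^{2R}-1)^{-1}$ [3, 7].

This does not say how accurate the design can be. Neither unbiasedness nor separate decoding is forced, and a message that is useless alone may become useful alongside the others. The real question is one of multiterminal source coding with unknown correlations. Even for known Gaussian correlations, exact answers are available only in special cases. We show that independence and invariance of the codebooks make the problem solvable.

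1. **A normal form.** Arbitrary independently rotated encoders do no better than layered Gaussian codes with random hashing (Theorems 1 and 2). Nothing is assumed about the shape of the quantization cells.
2. **Optimality of Berger–Tung coding.** For a known Gaussian source, quantizing and binning is optimal in this class, for every $K$, covariance and quadratic loss (Corollary 1).
3. **The exact minimax rate.** For identical workers, we compute the least rate at which (1) can be estimated to a given accuracy on all inputs (Theorem 3).

## 2 Independently rotated quantizers

### 2.1 Assumptions

Throughout, $K$ and the rates are fixed and $d\to\infty$. Encoders and decoders may depend on $d$.

**A1 (Independent rotations).** *Worker $k$ sends $M_k=f_k(O_kx_k,\alpha_k)$, of rate $R_k$, where $f_k$ is measurable, $O_k$ is Haar distributed on $\mathrm{SO}(d)$, and $\alpha_k$ is a seed. All rotations and seeds are independent of each other and of the inputs. The server may output any function of $\mathcal O=(O_k,\alpha_k,M_k)_{k\in[K]}$.*

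**A2 (Identical workers).** *The $f_k$ coincide and the $\alpha_k$ have the same law.*

An extra Haar rotation does not change the law of an invariant random codebook. Thus A1 covers StoVoQ [1] on a bucket of dimension $d$, as well as any scalar, lattice or learned quantizer preceded by independent uniform rotations.

### 2.2 Layered Gaussian codes and main properties

We stack the inputs as the rows of a $K\times d$ matrix $x$. The norm $\|\cdot\|$ is Euclidean (Frobenius). A *correlation matrix* is positive semidefinite with unit diagonal.

**(a) Gaussian channels.** For a $K\times K$ matrix $B\succeq0$, $s\in\mathbb R_+^K$ and $S=\operatorname{diag}(s)$, set

$$F(B,s)=\tfrac12\log\det(I+SB),\qquad P(B,s)=(I+BS)^{-1}B .$$

These are the mutual information and the error covariance when coordinate $k$ of an $\mathcal N(0,B)$ vector is observed in independent Gaussian noise of variance $1/s_k$.

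**(b) Profiles.** A *profile of rate $R$* is a continuous nonincreasing function $\mathbb R_+\to[0,R]$. Its value at $s$ represents the part of the message devoted to precisions finer than $s$. For profiles $\psi=(\psi_1,\dots,\psi_K)$ of rates $R_1,\dots,R_K$, define

$$\Psi_B(s)=F(B,s)+\sum_k\psi_k(s_k). \tag{2}$$

**Lemma 1.** *Let $B\succeq0$ have a positive diagonal. Then*

$$\Psi_B(s\vee s')+\Psi_B(s\wedge s')\le\Psi_B(s)+\Psi_B(s').$$

*The minimizers of $\Psi_B$ satisfy $s_kB_{kk}\le e^{2\sum_jR_j}$. There is a largest minimizer $s^\psi(B)$, and it is nonincreasing in $B$ for the semidefinite order.*

We write $P^\psi(B)=P(B,s^\psi(B))$.

**(c) Every family of profiles is realized.**

**Theorem 1.** *Let $\psi_k$ be profiles of rates $R_k$, and let $\varepsilon>0$. There are encoders of rates $R_k+\varepsilon$ satisfying A1, and a decoder $\hat x$, such that*

$$\mathbb P\big[(\hat x-x)(\hat x-x)^\top\preceq P^\psi(xx^\top)+\varepsilon I\big]\to1$$

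*uniformly over unit vectors $x_1,\dots,x_K$. If the profiles coincide, A2 holds.*

The code applies random Voronoi quantization repeatedly to the residual, and sends hashes of the indices. Nobody is told $xx^\top$. See Appendix A.3.

**(d) No other encoder does better.** Let $\mathcal N_d(C)$ be the law of a $K\times d$ matrix with independent $\mathcal N(0,C)$ columns. The *Gaussian input of correlation $\Sigma$* is $x_k=X_k/\|X_k\|$, with $X\sim\mathcal N_d(\Sigma)$.

**Theorem 2 (Normal form).** *Assume A1. Every sequence of dimensions has a subsequence, and independent random profiles $\psi_k$ of rates $R_k$, with the following properties. Along this subsequence, for the Gaussian input of any correlation matrix $\Sigma\succ0$:*

1. *The joint entropy satisfies*
$$\frac1dH\big(M_1,\dots,M_K\mid (O_k,\alpha_k)_k\big)\to\mathbb E\min_s\Psi_\Sigma(s).$$
2. *For every fixed matrix $L$ with $K$ columns and all estimators $\hat z(\mathcal O)$,*
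$$\liminf\mathbb E\|\hat z-Lx\|^2\ge\mathbb E\operatorname{tr}\big(LP^\psi(\Sigma)L^\top\big).$$
3. *If $\mathbb P(\|\hat z-Lx\|^2>D)\to0$, then $\operatorname{tr}(LP^\psi(\Sigma)L^\top)\le D$ almost surely.*

*Under A2 the profiles are identically distributed.*

The same profiles serve for all $\Sigma$, and $\psi_k$ is determined by worker $k$ alone. The proof, in Appendix A.4, gives the server Gaussian side information and studies the remaining entropy of the messages. Rotating a few coordinates of one worker is a harmless change of measure. This forces the entropy to satisfy a system of first-order equations, whose only monotone solution is the minimum of (2).

**(e) Known correlations.**

**Corollary 1.** *Fix a correlation matrix $\Sigma\succ0$, a matrix $L$ and rates $R_k$. Let $D_{\rm BT}$ be the minimum of $\operatorname{tr}(LP(\Sigma,s)L^\top)$ over all $s$ such that*

$$\sum_{k\in T}R_k\ge F(\Sigma,s)-F(\Sigma,s\mathbf 1_{T^c})\qquad\text{for all }T\subset[K]. \tag{3}$$

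*Under A1, every estimator has $\liminf\mathbb E\|\hat z-Lx\|^2\ge D_{\rm BT}$ on the Gaussian input. For each $\varepsilon>0$, the risk $D_{\rm BT}+\varepsilon$ is attainable at rates $R_k+\varepsilon$.*

Here $s\mathbf 1_{T^c}$ is $s$ with its coordinates in $T$ set to zero, so (3) is the Gaussian Berger–Tung region [8].

### 2.3 Related works

**Distributed mean estimation.** The minimax error is known up to constant factors [4]. Mayekar et al. [5] use binning against side information held by the server. Correlated quantization [6] coordinates the workers' randomness, and lies outside A1. Kipnis and Reeves [7] show that the error of a random spherical code behaves like Gaussian noise. Their result describes one encoder, whereas Theorem 2 constrains all of them.

**Multiterminal source coding.** Berger–Tung coding is optimal in special cases, notably two encoders with individual distortions [9] and the Gaussian CEO problem [10]. In general it is not, since lattices can beat it for linear functions [11]. Corollary 1 shows that independent rotations destroy every such gain. Layered binning is due to Heegard and Berger [12]; see also [13, 14]. The code of Theorem 1 is built from these ideas.

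**Rotationally invariant inference.** Formulas of the type (2) are predicted by the replica method for rotationally invariant linear models [15]. Reeves [16] postulated a general rule for combining independently rotated observations. The proofs we know of require special matrix ensembles [17] or a high-temperature condition [18]. Theorem 2 proves a rule of this kind for arbitrary quantizers, at all rates.

We borrow three tools: identifying a free energy through a Hamilton–Jacobi equation and an $L^1$ uniqueness argument [19], concentrating overlaps with Gaussian side information [20], and the two-sample proof of Gaussian projections [21]. Lemma 1 is Topkis's argument [22].

## 3 The minimax rate of federated averaging

Call $R$ *sufficient for accuracy $D$* if there are protocols of rate $R$ satisfying A1–A2 whose output $\hat z$ obeys

$$\sup_{\|x_1\|,\dots,\|x_K\|\le1}\mathbb P\big(\|\hat z-\bar x\|^2>D\big)\to0 .$$

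**Theorem 3.** *For every $K\ge2$ and $D\in(0,1)$, the infimum of the sufficient rates is*

$$R_K^*(D)=\frac1{2K}\left[\log\frac1D+\int_{\max(D,1/K)}^1\frac{(Km-1)(m-D)^2}{m^2\big[(K-1)Dm+(1-m)(m-D)\big]}\,dm\right]. \tag{4}$$

*At any larger rate, the server can moreover recover all weighted sums $\sum_kw_kx_k$ simultaneously, with squared error at most $KD\|w\|^2$ and probability tending to one.*

The proof is in Appendix A.6.

**Comparison with averaging.** Averaging optimal unbiased compressors needs rate $\frac12\log(1+\frac1{KD})$. Shrinking the average lowers this to $\frac12\log(1+\frac{1-D}{KD})$. The rate (4) is strictly smaller than both, for all $K\ge2$ and $D\in(0,1)$.

Averaging is least accurate when the workers agree, and that is precisely when hashed refinements can be decoded. The gain persists with many workers and high compression. Table 1 gives the limit of $2KR$ as $K\to\infty$.

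*Table 1: Total communication at accuracy $D$.*

| Method | $\lim 2KR$ | $D=1/2$ | $D=1/4$ | $D=1/10$ |
|---|---|---|---|---|
| Unbiased average | $1/D$ | 2 | 4 | 10 |
| Shrunk average | $1/D-1$ | 1 | 3 | 9 |
| Optimum (4) | $1/D-D-\log(1/D)$ | 0.81 | 2.36 | 7.60 |

**Scope.** The results are asymptotic in $d$, and the codes take exponential time. The lower bounds do not cover workers who share a coordinate frame. The lower bound in Theorem 3 uses A2 and a vanishing failure probability. For unequal workers or expected error, Theorem 2 still applies, but we do not evaluate the resulting variational problem.

## A Proofs

### A.1 Standard facts

**(F1)** A 1-Lipschitz function on $\mathrm{SO}(n)^K$, for the Frobenius norm, has variance $O(1/n)$ under Haar measure. Finitely many entries of a Haar matrix, multiplied by $\sqrt n$, converge to independent standard Gaussians [23].

**(F2)** Let $U$ be square integrable and let $N$ be standard Gaussian, independent of $U$ and of an observation $\mathcal F$. Then $\tau\mapsto I(U;\sqrt\tau U+N\mid\mathcal F)$ is concave, and its derivative is half the minimum mean squared error [24].

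**(F3)** The squared distance from a uniform unit vector to a subspace of fixed positive dimension has a Beta law. It is at most $\theta\in(0,1]$ with probability $\theta^{d/2}e^{o(d)}$.

**(F4)** Suppose $\mathbb Q_d$ has a positive density with respect to $\mathbb P_d$, whose law under $\mathbb P_d$ does not depend on $d$. Then the two sequences are *contiguous*: they have the same events of vanishing probability.

### A.2 Proof of Lemma 1

We have $\partial_{s_k}F=\frac12P_{kk}$ and $\partial_{s_k}P=-Pe_ke_k^\top P$. Hence $\partial_{s_j}\partial_{s_k}F=-\frac12P_{jk}^2\le0$, which gives the first inequality. Since $\Psi_B(s)\ge\frac12\log(1+s_kB_{kk})$ and $\Psi_B(0)\le\sum_jR_j$, the minimizers form a nonempty compact set obeying the stated bound.

Let $B'\preceq B$, with minimizers $s'$ and $s$. As $P(B',\cdot)\preceq P(B,\cdot)$, the function $\Psi_B-\Psi_{B'}$ is nondecreasing. Therefore

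$$\Psi_{B'}(s\vee s')-\Psi_{B'}(s')\le\Psi_B(s\vee s')-\Psi_B(s')\le\Psi_B(s)-\Psi_B(s\wedge s')\le0 .$$

So $s\vee s'$ minimizes $\Psi_{B'}$. The case $B'=B$ gives a largest minimizer, and the general case gives monotonicity. ∎

### A.3 Proof of Theorem 1

Fix $\kappa>0$ and an integer $n$. Put

$$\bar s=e^{2\sum_kR_k},\qquad\eta=\bar s/n,\qquad v_j=(1+j\eta)^{-1},\qquad\rho_j^2=1-v_j/v_{j-1}.$$

**Encoder.** Worker $k$ has a tree of depth $n$ in which each node of depth $j-1$ has $\lceil(1-\rho_j^2)^{-d/2}\rceil$ children. A node of depth $j$ carries a uniform unit vector and a uniform hash among $\lceil e^{dh_{k,j}}\rceil$ values, where

$$h_{k,j}=\psi_k((j-1)\eta)-\psi_k(j\eta)+2\kappa\eta .$$

All labels are independent. Starting with $r_0=x_k$, the worker moves to the child whose vector $c_{k,j}$ maximizes $\langle c_{k,j},r_{j-1}\rangle$, and sets $r_j=r_{j-1}-\rho_j\sqrt{v_{j-1}}\,c_{k,j}$. It sends the index of its first node and the $n$ hashes on its path. This encoder is invariant in law, and its rate is at most $R_k+2\kappa\bar s+\eta/2+o(1)$.

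**Limiting geometry.** By (F3), the cosine between $c_{k,j}$ and $r_{j-1}$ tends to $\rho_j$. The orthogonal part of $c_{k,j}$ has a conditionally uniform direction. Let $\Sigma=xx^\top$. By induction on $j$, the Gram matrix of all $x_k$ and $c_{k,j}$ is within $o_{\mathbb P}(1)$, uniformly in $x$, of the covariance of the scalar variables $E_{k,0}$ and $C_{k,j}$ defined by $(E_{k,0})_k\sim\mathcal N(0,\Sigma)$ and

$$C_{k,j}=\frac{\rho_jE_{k,j-1}}{\sqrt{v_{j-1}}}+\sqrt{1-\rho_j^2}\,N_{k,j},\qquad E_{k,j}=E_{k,j-1}-\rho_j\sqrt{v_{j-1}}\,C_{k,j},$$

with independent standard Gaussians $N_{k,j}$.

Here $E_{k,j}$ has variance $v_j$ and is independent of $C_{k,1},\dots,C_{k,j}$. These $j$ variables thus amount to observing $E_{k,0}$ in noise of variance $1/(j\eta)$. For $s$ in the grid $\{0,\eta,\dots,\bar s\}^K$, let $\Gamma(\Sigma,s)$ be the covariance of $(C_{k,j})_{j\le s_k/\eta}$. Computing the mutual information in two ways gives

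$$\det\Gamma(\Sigma,s)=e^{2F(\Sigma,s)}\Big/\prod_k(1+s_k). \tag{5}$$

In particular, these matrices are uniformly nonsingular.

**Decoder.** The numbers $\langle c_{k,1},c_{l,1}\rangle/\rho_1^2$, $k\ne l$, provide a correlation matrix $\hat\Sigma=\Sigma+o_{\mathbb P}(1)$. The server picks a grid point $s$ minimizing $\Psi_{\hat\Sigma}(s)-\kappa|s|_1$. With probability tending to one,

$$\Psi_\Sigma(s)-\Psi_\Sigma(s')\le\kappa(|s|_1-|s'|_1)+\kappa\eta/4\quad\text{for all grid points }s'. \tag{6}$$

It then looks for paths of depths $s_k/\eta$ that carry the received hashes and whose Gram matrix is within a small $\gamma$ of $\Gamma(\hat\Sigma,s)$. The true paths qualify with probability tending to one.

Fix $s$ satisfying (6), and count the wrong tuples that agree with the truth exactly up to depths $s'/\eta$, where $s'\le s$ and $s'\ne s$.

- There are at most $e^{o(d)}\prod_k\big(\frac{1+s_k}{1+s_k'}\big)^{d/2}$ of them.
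- Given the true paths, their other vectors are independent and uniform, except that siblings of true nodes are conditioned on losing. This multiplies a density by at most 2 when the winning cosine is positive.
- By (F3), applied one vector at a time, their Gram matrix is within $2\gamma$ of $\Gamma(\Sigma,s)$ with probability at most $\big(\det\Gamma(\Sigma,s)/\det\Gamma(\Sigma,s')\big)^{d/2}e^{O(\gamma)d+o(d)}$.

Including the hashes, and using (5) and (6), the expected number that qualify is at most

$$\exp\Big(d\big[\Psi_\Sigma(s)-\Psi_\Sigma(s')-2\kappa|s-s'|_1+O(\gamma)+o(1)\big]\Big)\le e^{-d\kappa\eta/2}$$

for small $\gamma$ and large $d$. A union bound over $s,s'$ shows that decoding succeeds. The server applies to the decoded vectors the regression coefficients of the scalar model for $\hat\Sigma$. Its error Gram matrix is $P(\Sigma,s)+o_{\mathbb P}(1)$.

Finally, round $s\vee s^\psi(\Sigma)$ up to a grid point $s''$. Lemma 1 and $\partial_{s_k}F\le\frac12$ give $\Psi_\Sigma(s'')\le\Psi_\Sigma(s)+K\eta/2$. By (6), $|s''-s|_1\le K\eta/(2\kappa)+\eta/4$. The matrix $P(\Sigma,\cdot)$ is nonincreasing and uniformly Lipschitz, so $P(\Sigma,s)\preceq P^\psi(\Sigma)+O(\eta/\kappa)I$. Choose $\kappa$ small, then $\eta$. ∎

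### A.4 Proof of Theorem 2

Four lemmas prepare the proof. Let $\mathcal U$ be the set of pairs $(B,\Sigma)$ with $\Sigma$ a correlation matrix and $0\prec B\prec\Sigma$. Its projection on the first factor is

$$\mathcal B=\{B\succ0:\ B_{kk}<1\text{ for all }k\}.$$

For $(B,\Sigma)\in\mathcal U$, write $X=Y+W$ with independent $Y\sim\mathcal N_d(\Sigma-B)$ and $W\sim\mathcal N_d(B)$. We regard $Y$ as side information.

Set $\xi_k=(O_kx_k,\alpha_k)$. The messages $M$ are functions of $\xi$. The $\xi_k$ are independent of each other and of $(X,Y)$, and their law does not depend on $(B,\Sigma)$. Given $(\xi,X,Y)$, the $O_k$ are independent and uniform on cosets of $\mathrm{SO}(d-1)$. Define

$$\iota=-\frac1d\log p(M\mid Y,O,\alpha),\qquad\bar R=1+\sum_kR_k,$$

where $p$ is the conditional probability mass function. Since $\mathbb Ee^{d\iota}\le e^{d(\bar R-1)}$, we have $\iota-\iota\wedge\bar R\to0$ in $L^1$.

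**Lemma 2 (Concentration).** *There are functions $G_d(\cdot\,;\xi):\mathcal U\to[0,\bar R]$, locally equicontinuous uniformly in $d$ and $\xi$, such that*

$$\sup_\xi\ \mathbb E\big[\,|\iota\wedge\bar R-G_d(B,\Sigma;\xi)|\ \big|\ \xi\,\big]\to0 .$$

*This remains true if $Y$ is deterministic with $YY^\top=d(\Sigma-B)$.*

*Proof.* The set $\mathcal C=\{z:f_k(z_k/\|z_k\|,\alpha_k)=M_k\ \forall k\}$ depends only on $\xi$. With $\varphi_B$ the density of $\mathcal N_d(B)$,

$$e^{-d\iota}=\int_{\mathcal C}\varphi_B\big((O_k^\top z_k-Y_k)_k\big)\,dz .$$

Let $W'\sim\mathcal N_d(B)$ be conditioned on this event. For small $\tau>0$, the unconditioned mean of $e^{\tau\|W'\|^2}$ is $e^{O(d)}$. So Jensen's inequality gives $\mathbb E\|W'\|^2=O(d)$ whenever $\iota\le\bar R$.

Differentiate under the integral. The gradients of $\iota$ in $B$, in $Y/\sqrt d$ and in $O$ are bounded by a constant times $1+(\mathbb E\|W'\|^2+\|Y\|^2)/d$. Thus $\iota\wedge\bar R$ is Lipschitz in these variables, uniformly in $d$ and $\xi$, for $B$ in a compact set and $Y/\sqrt d$ bounded.

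By (F1), $\iota\wedge\bar R$ is within $O(d^{-1/2})$, in conditional $L^2$, of its mean given $(\xi,X,Y)$. A small change of $x_k$ amounts to composing $O_k$ with a small plane rotation. Hence this mean is locally Lipschitz in $(B,Y/\sqrt d,W/\sqrt d)$, again uniformly. It is also invariant under a common rotation of all rows. For $d>2K$ it is therefore an equicontinuous function of $B$ and of the normalized Gram matrix of $(Y,W)$. That matrix tends to $(\Sigma-B)\oplus B$, and we define $G_d$ as the value there. ∎

**Lemma 3 (The source correlation is forgotten).** *If $(B,\Sigma),(B,\Sigma')\in\mathcal U$, then $G_d(B,\Sigma;\xi)-G_d(B,\Sigma';\xi)\to0$ in probability.*

*Proof.* Take the deterministic side information $y=\sqrt d\,((\Sigma-B)^{1/2},0)$, and define $y'$ likewise from $\Sigma'$. Corresponding rows have equal norms. So $y_k'=U_ky_k$ for rotations $U_k$ of the first $K+1$ coordinates that do not depend on $d$.

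Let $\mathbb P$ be the law of the model with $y$. In the model with $y'$, replace $(X_k,O_k)$ by $(U_k^{-1}X_k,O_kU_k)$, and call the resulting law $\mathbb Q$. This leaves $\xi$ unchanged and the rotations Haar. Under both laws $X$ has mean $y$, and the covariances differ only in the first $K+1$ columns. By (F4), the laws are contiguous.

Let $\iota,\iota'$ be the quantities for the two models. Then $e^{d(\iota-\iota')}$ is the likelihood ratio of $\mathcal O$. It has mean one under $\mathbb P$, and its inverse has mean one under $\mathbb Q$. By contiguity $d(\iota-\iota')$ is tight. Apply Lemma 2 under each law and use contiguity once more. ∎

Call $G:\mathcal B\to\mathbb R$ *admissible* if it is locally Lipschitz and, at every point of differentiability,

$$\nabla G(B)=\tfrac12(I+SB)^{-1}S,\qquad S=\operatorname{diag}(s(B))\succeq0, \tag{7}$$

with $s(B)$ nonincreasing in $B$. The right side equals $\nabla_BF(B,s)=\frac12(B^{-1}-B^{-1}P(B,s)B^{-1})$, and it determines $s$.

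Fix a correlation matrix $\Sigma_0\succ0$, a matrix $L$ and estimators $\hat z$. Projecting $\hat z$ onto a ball containing all values of $Lx$ only lowers the loss, so we may assume it bounded. Let $\ell_d(\xi)=\mathbb E[\|\hat z-Lx\|^2\mid\xi]$ for the Gaussian input of correlation $\Sigma_0$. By Arzelà–Ascoli, the pairs $(G_d,\ell_d)$ lie in a fixed compact metric space.

**Lemma 4 (Limits are admissible).** *Suppose $(G_d,\ell_d)$ converges in law along a subsequence, and let $(G,\ell)$ be any point in the support of the limit. Then $G$ depends only on $B$, lies in $[0,\sum_kR_k]$, and is admissible. At each point of differentiability $B\prec\Sigma_0$,*

$$\ell\ge\operatorname{tr}\big(LP(B,s(B))L^\top\big). \tag{8}$$

*Proof.* The first claim follows from Lemma 3.

**Step 1: conditioning.** Let $\mathcal A_d$ be the event that $(G_d,\ell_d)$ is within $\varepsilon_d$ of $(G,\ell)$. If $\varepsilon_d\to0$ slowly enough, $\mathbb P(\mathcal A_d)\ge1/d$ for large $d$. From now on we work under the law $\mathbb P_*$ conditioned on $\mathcal A_d$. As $\mathcal A_d$ depends only on $\xi$, the law of $(X,Y)$ is unchanged, and $Y-X-\mathcal O$ remains a Markov chain.

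Put $p_*(m)=\mathbb P(\mathcal A_d,M=m\mid Y,O,\alpha)$. Under $\mathbb P_*$, the information density of $X$ and $\mathcal O$ given $Y$ is $i(B)=-\log p_*(M)$. It satisfies

$$i(B)\ge d\iota\ge0,\qquad\mathbb E_*e^{i(B)-d\iota}\le d,\qquad\mathbb E_*e^{i(B)}\le d\,e^{d\sum_kR_k}.$$

With Lemma 2, this gives $G\le\sum_kR_k$ and

$$i(B)/d\to G(B)\quad\text{in }L^1(\mathbb P_*),\text{ for every }(B,\Sigma)\in\mathcal U. \tag{9}$$

**Step 2: the gradient.** Fix $\Sigma$ and write $A=B^{-1}$. For $\Delta\succeq0$, an extra observation $Y'=\Delta^{1/2}X+N$, with $N$ standard Gaussian, turns the model with precision $A$ into that with precision $A+\Delta$. Set

$$\mathcal F=(Y,\mathcal O),\qquad\hat X=\mathbb E_*[X\mid\mathcal F],\qquad Z=X-\hat X,\qquad P_d(A)=\tfrac1d\mathbb E_*ZZ^\top\preceq B .$$

By (9),

$$\mathcal I_d(A):=\tfrac1dI(X;\mathcal F)\to\mathcal I(A):=\tfrac12\log\det(\Sigma A)+G(A^{-1}).$$

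By (F2), $\mathcal I_d$ is concave along each direction $\Delta\succeq0$, with derivative $\frac12\operatorname{tr}(\Delta P_d)$. These directions span the symmetric matrices, so $G$ is locally Lipschitz.

Let $B$ be a point of differentiability. Squeezing between left and right difference quotients gives

$$P_d(A)\to P:=2\nabla\mathcal I(A),\qquad\nabla G(B)=\tfrac12(A-APA).$$

The Gaussian maximum entropy bound gives $\frac12\log(\det B/\det P_d)\le\mathbb E_*i(B)/d$. Thus $0\prec P\preceq B$, and $S:=P^{-1}-A\succeq0$ satisfies the gradient formula in (7).

Linear estimation of $Z$ from $Y'-\Delta^{1/2}\hat X$ gives $P_d(A+\Delta)\preceq(P_d(A)^{-1}+\Delta)^{-1}$. So $S$ is nondecreasing in $A$, hence nonincreasing in $B$. Finally, $x-X/\sqrt d\to0$ in $L^2$ and $\mathbb E_*\ell_d\to\ell$. Taking $\Sigma=\Sigma_0$ gives $\ell\ge\operatorname{tr}(LPL^\top)$. It remains to prove that $S$ is diagonal.

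**Step 3: the posterior of two columns is Gaussian.** Let $\hat P=\frac1d\mathbb E_*[ZZ^\top\mid\mathcal F]$. The chain rule for information densities reads

$$i(X;Y'\mid\mathcal F)=i(X;Y'\mid Y)+i\big((A+\Delta)^{-1}\big)-i(B).$$

The first term on the right is a sum of $d$ independent copies of one variable. So by (9), the left side divided by $d$ tends in $L^1$ to $\mathcal I(A+\Delta)-\mathcal I(A)$. Its conditional mean given $\mathcal F$ is at most $\frac12\operatorname{tr}(\Delta\hat P)$, by (F2) applied to the posterior.

Replace $\Delta$ by $\tau\Delta$ and let $\tau\downarrow0$. The negative part of $\operatorname{tr}\Delta(\hat P-P)$ then tends to zero in $L^1$. Since $\mathbb E_*\hat P\to P$, we get $\hat P\to P$ in $L^1$.

Let $\mathsf C$ be the full $Kd\times Kd$ posterior covariance. Linear estimation, conditionally on $\mathcal F$, gives

$$d\operatorname{tr}\big(P_d(A)-P_d(A+\tau I)\big)\ge\mathbb E_*\operatorname{tr}\big(\mathsf C-\mathsf C(I+\tau\mathsf C)^{-1}\big)\ge\mathbb E_*\|\mathsf C\|_{\rm op}-\tau^{-1}.$$

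By concavity, $\operatorname{tr}P_d(A+\tau I)\ge\frac2\tau[\mathcal I_d(A+2\tau I)-\mathcal I_d(A+\tau I)]$. Letting $d\to\infty$ and then $\tau\downarrow0$ yields $\mathbb E_*\|\mathsf C\|_{\rm op}=o(d)$.

Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal F$. The last bound implies $Z\hat X^\top/d\to0$ and $ZZ'^\top/d\to0$ in probability. As $XX^\top/d\to\Sigma$ in $L^1$,

$$ZZ^\top/d=\Sigma-\hat X\hat X^\top/d+o_{\mathbb P}(1)=\hat P+o_{\mathbb P}(1)\to P .$$

The law of $(Z,Z')$ is invariant under a common rotation of all rows, and its normalized Gram matrix tends to $P\oplus P$. Let a subscript $\circ$ denote the first two columns. By (F1), $(Z_\circ,Z'_\circ)$ converges to two independent $\mathcal N_2(P)$ matrices.

For bounded continuous $\phi$, the first two moments of $\mathbb E_*[\phi(Z_\circ)\mid\mathcal F]$ therefore tend to those of a constant. So the posterior law $\pi_d$ of $X_\circ$, recentered at its mean, converges weakly in probability to $\mathcal N_2(P)$. Its mean is bounded in $L^2$.

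**Step 4: a half-turn of one worker.** Fix $k$. Let $U\in\mathrm{SO}(d)$ negate the first two coordinates, and let $\Theta$ be the $K\times K$ diagonal matrix that negates coordinate $k$. Let $\mathbb Q_*$ be the image of $\mathbb P_*$ under

$$(X_k,Y_k,O_k)\mapsto(UX_k,UY_k,O_kU^{-1}).$$

This map preserves $\xi$, hence $\mathcal A_d$ and $M$. It also preserves Lebesgue and Haar measures. Consequently

$$\frac{d\mathbb Q_*}{d\mathbb P_*}=h_0(Y_\circ)\,h(X_\circ-Y_\circ),\qquad h(w)=\exp\Big(-\tfrac12\operatorname{tr}\,w^\top(\Theta A\Theta-A)w\Big),$$

where $h_0$ is a ratio of Gaussian densities. By (F4), the two laws are contiguous.

The posterior $\tilde\pi_d$ of $X_\circ$ under $\mathbb Q_*$ has two descriptions. By transport of Step 3, it has a tight mean and converges after recentering to $\mathcal N_2(\Theta P\Theta)$. By contiguity this also holds under $\mathbb P_*$. By Bayes' rule, $\tilde\pi_d=c_d\,h(\cdot-Y_\circ)\,\pi_d$ for a normalizing factor $c_d$.

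Choose realizations, along a subsequence, for which $Y_\circ$ and both means converge and both weak limits hold. Integrating continuous functions of compact support shows that $c_d$ has a positive finite limit and that the last identity passes to the Gaussian limits. Comparing quadratic terms gives

$$\Theta P^{-1}\Theta=P^{-1}+\Theta A\Theta-A,$$

that is, $\Theta S\Theta=S$. This holds for every $k$, so $S$ is diagonal. ∎

**Lemma 5 (Uniqueness).** *Let $K\ge2$. If two admissible functions agree on all matrices $B_-\oplus b\in\mathcal B$, with $b$ scalar, then they are equal.*

*Proof.* Call them $G$ and $\hat G$, with associated $s$ and $\hat s$, and put $w=G-\hat G$.

**Slices.** Write

$$B=\begin{pmatrix}B_-&ce\\ce^\top&b\end{pmatrix},\qquad\|e\|=1,\quad c>0,\qquad a=\frac1{e^\top B_-^{-1}e}.$$

Adding $\tau ee^\top$ to $B_-$ adds $\tau$ to $a$. Fixing $e$ and $B_--a\,ee^\top$ leaves a slice

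$$\{(a,b,c):\ 0<a<a^*,\ \ 0<b<1,\ \ 0<c<\sqrt{ab}\},$$

where $a^*<\infty$ comes from the constraints $B_{jj}<1$. By Fubini, on almost every slice both functions are differentiable almost everywhere. It suffices to prove $w=0$ on such a slice. We know that $w=0$ at $c=0$.

**A transport equation.** Put $Q=S^{-1}$ and $\hat Q=\hat S^{-1}$, so that the two gradients are $\frac12(B+Q)^{-1}$ and $\frac12(B+\hat Q)^{-1}$. The formulas below extend by continuity to zero entries of $S$ or $\hat S$. Define

$$\theta=e^\top(B_-+\hat Q_-)^{-1}e\in[0,1/a],\qquad\beta=(b+Q_{KK})^{-1}\in[0,1/b].$$

By admissibility, both are nonincreasing in $B$. For $y=(e,c\theta)$ and $z=(c\beta e,1)$,

$$(B+\hat Q)^{-1}y=\big((B_-+\hat Q_-)^{-1}e,\,0\big),\qquad(B+Q)^{-1}z=\beta e_K .$$

Hence $y^\top(B+Q)^{-1}z=c\theta\beta=y^\top(B+\hat Q)^{-1}z$. So $w$ has zero derivative in the direction $yz^\top+zy^\top$. In the coordinates $(a,b,c)$, with $u=c^2\theta\beta<1$, this reads

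$$V\cdot\nabla w=0\ \text{ a.e.},\qquad V=\frac{(2c\beta,\ 2c\theta,\ 1+u)}{1-u}.$$

**Signs.** Suppose first that $\theta,\beta$ are smooth. Viewing $V$ as a function of $(c,\theta,\beta)$,

$$\partial_\beta V=\frac{2c}{(1-u)^2}(1,\ c^2\theta^2,\ c\theta),\qquad\partial_\theta V=\frac{2c}{(1-u)^2}(c^2\beta^2,\ 1,\ c\beta).$$

Both are positive semidefinite directions for $B$. Thus $\partial_\beta V\cdot\nabla\beta\le0$ and $\partial_\theta V\cdot\nabla\theta\le0$, and

$$\operatorname{div}V\le\frac{4c\theta\beta}{(1-u)^2}.$$

Moreover,

$$(1-u)\,V\cdot\nabla\Big(b-\frac{c^2}a\Big)=-\frac{2c}a(1-a\theta)\Big(1-\frac{c^2\beta}a\Big)\le0,$$

and symmetrically for $a-c^2/b$.

Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,\varepsilon]$ and positive beyond. Set

$$\phi=e^{-(C+1)c}\,\chi(b-c^2/a)\,\chi(a-c^2/b)\,\chi(a^*-a)\,\chi(1-b).$$

On its support $u\le c^2/(ab)\le1-\varepsilon$ and $a,b\ge\varepsilon$. We may therefore fix $C\ge0$, depending only on $\varepsilon$ and $a^*$, with $\operatorname{div}V\le C$ there. The four cutoff factors are nonincreasing along $V$, and the third component of $V$ is at least 1. Hence $\operatorname{div}(\phi V)\le-\phi$. Since $|w|\phi$ vanishes on the boundary of the slice, integration by parts gives

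$$\int|w|\,\phi\le\int\phi\,|V\cdot\nabla w|. \tag{10}$$

**Smoothing.** In general, average $\theta$ and $\beta$ against smooth kernels supported on small positive definite increments of $(a,b,c)$ with positive $c$-component. This preserves their monotonicity and their bounds, so (10) holds for the smoothed fields with the same $\phi$. These fields converge to $V$ boundedly and in measure on the support of $\phi$, where $\nabla w$ is bounded. The right side of (10) thus tends to zero. As $\varepsilon$ is arbitrary, $w=0$. ∎

*Proof of Theorem 2.* For each nonempty $T\subset[K]$, let $G_d^T$ be the function of Lemma 2 for the workers in $T$. Choose a subsequence along which these converge jointly in law, to $(G^T)_T$. By Lemma 4 (with $L=0$ and $\hat z=0$), each $G^T$ is almost surely admissible.

The functions $g_k=G^{\{k\}}$ are independent, because $G_d^{\{k\}}$ depends only on $\xi_k$. Under A2 they are identically distributed. For block diagonal $B$, the conditional probability of the messages factorizes. Lemma 2 then gives, almost surely,

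$$G^{[m]}(B_-\oplus b)=G^{[m-1]}(B_-)+g_m(b). \tag{11}$$

Define

$$\psi_k(\sigma)=\sup_{0<b<1}\Big[g_k(b)-\tfrac12\log(1+\sigma b)\Big].$$

This is nonincreasing and $\frac12$-Lipschitz, with values in $[0,R_k]$. By (7), the derivative in $b$ of the bracket has the sign of $s(b)-\sigma$, and $s(b)$ is nonincreasing. So if $b_0$ is a point of differentiability and $\sigma=s(b_0)$, the supremum is attained at $b_0$. By continuity, for all $b$,

$$g_k(b)=\min_{\sigma\ge0}\Big[\tfrac12\log(1+\sigma b)+\psi_k(\sigma)\Big]. \tag{12}$$

The function $B\mapsto\min_s\Psi_B(s)$ is locally Lipschitz. Where it is differentiable, its gradient is $\nabla_BF(B,s^\psi(B))$. By Lemma 1 it is admissible, and it is additive on block diagonal matrices. Induction on the number of workers, using (11), (12) and Lemma 5, gives

$$G^{[K]}(B)=\min_s\Psi_B(s)\qquad\text{on }\mathcal B.$$

In particular $s(B)=s^\psi(B)$ at points of differentiability.

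For the first assertion, $\frac1dH(M\mid Y,O,\alpha)=\mathbb E\iota\to\mathbb E\min\Psi_B$. Removing $Y$ from the conditioning adds at most $\frac1dI(X;Y)=\frac12\log(\det\Sigma/\det B)$. Let $B\to\Sigma$.

For the other two, take $\Sigma_0=\Sigma$ and pass to a further subsequence along which $\ell_d$ also converges jointly, to $\ell$. In (8), let $B\to\Sigma$ through points of differentiability. Every limit point of $s^\psi(B)$ minimizes $\Psi_\Sigma$, so is at most $s^\psi(\Sigma)$. Therefore

$$\ell\ge\operatorname{tr}\big(LP^\psi(\Sigma)L^\top\big)\quad\text{almost surely}.$$

Taking expectations along a subsequence that attains the lower limit gives the second assertion. Under the hypothesis of the third, the loss is bounded and so $\ell_d\le D+o_{\mathbb P}(1)$. Hence $\ell\le D$ almost surely. ∎

### A.5 Proof of Corollary 1

Let $s=s^\psi(\Sigma)$. The inequality $\Psi_\Sigma(s)\le\Psi_\Sigma(s\mathbf 1_{T^c})$, with $0\le\psi_k\le R_k$, gives (3). The lower bound follows from Theorem 2.

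Conversely, let $s$ satisfy (3). Let $\psi_k$ equal $R_k+\varepsilon$ on $[0,s_k]$ and decrease linearly to zero at $s_k+\varepsilon$. Put $u=s^\psi(\Sigma)$ and $T=\{k:u_k<s_k\}$. By submodularity and (3),

$$F(\Sigma,u\vee s)-F(\Sigma,u)\le F(\Sigma,s)-F(\Sigma,u\wedge s)\le\sum_{k\in T}R_k .$$

Raising $u_k$ to $s_k+\varepsilon$ for $k\in T$ would therefore lower $\Psi_\Sigma$ by at least $|T|\varepsilon/2$. So $T$ is empty and $P^\psi(\Sigma)\preceq P(\Sigma,s)$. Apply Theorem 1, project the estimate onto a ball, and rescale $\varepsilon$. ∎

### A.6 Proof of Theorem 3

For $t\in[0,1]$, let $\Sigma_t=(1-t)I+t\mathbf 1\mathbf 1^\top$, whose top eigenvalue is $\lambda(t)=1+(K-1)t$. Put

$$\delta=KD,\qquad\sigma^*(t)=\Big(\frac1\delta-\frac1{\lambda(t)}\Big)_+,\qquad\bar\sigma=\sigma^*(1)=\frac{1-D}{KD}.$$

Write $\Phi(t,\sigma)=F(\Sigma_t,\sigma\mathbf 1)=\frac12\log(1+\sigma\lambda(t))+\frac{K-1}2\log(1+\sigma(1-t))$. Then

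$$-\partial_t\Phi=\frac{K(K-1)\,t\,\sigma^2}{2(1+\sigma\lambda(t))(1+\sigma(1-t))}$$

is nondecreasing in $\sigma$, and $\Phi(1,\bar\sigma)=\frac12\log(1/D)$. The substitution $m=\lambda(t)/K$ shows that (4) is equivalent to

$$KR_K^*(D)=\Phi(1,\bar\sigma)-\int_0^1\partial_t\Phi(t,\sigma^*(t))\,dt. \tag{13}$$

This expression is continuous in $D$.

**Lower bound.** Let $R$ be sufficient, and apply Theorem 2 with $L=\mathbf 1^\top/K$. Fix $t<1$. Consider the families of profiles for which some minimizer $s$ of $\Psi_{\Sigma_t}$ has $LP(\Sigma_t,s)L^\top\le D$. This set has probability one. It is closed under locally uniform convergence, because minimizers stay in a fixed compact set.

The profiles are independent with a common law. So for any $\psi_0$ in the support of that law, the set contains $(\psi_0,\dots,\psi_0)$. Fix such a $\psi_0$. For this family the largest minimizer is symmetric, say $\sigma(t)\mathbf 1$, and its error is also at most $D$:

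$$\frac{\lambda(t)}{K(1+\sigma(t)\lambda(t))}\le D,\qquad\text{that is,}\qquad\sigma(t)\ge\sigma^*(t).$$

The function $\mathcal H(t)=\min_s\Psi_{\Sigma_t}(s)$ is Lipschitz on $[0,1]$. Almost everywhere,

$$\mathcal H'(t)=\partial_t\Phi(t,\sigma(t))\le\partial_t\Phi(t,\sigma^*(t)).$$

Also $\mathcal H(0)\le K\psi_0(0)\le KR$ and $\mathcal H(t)\ge\Phi(t,\sigma^*(t))$. Integrating over $[0,1]$ and using (13) gives $R\ge R_K^*(D)$.

**Upper bound.** For $\sigma\in(0,\bar\sigma]$, let $t(\sigma)$ be the least $t$ with $\sigma^*(t)\ge\sigma$. Set $p(0)=1$ and

$$p(\sigma)=P(\Sigma_{t(\sigma)},\sigma\mathbf 1)_{11}=\frac2K\,\partial_\sigma\Phi(t(\sigma),\sigma).$$

This function is continuous. Integrate $d\Phi$ from $(0,0)$ to $(0,\sigma^*(0))$ and then along the graph of $\sigma^*$. By (13),

$$R_K^*(D)=\tfrac12\int_0^{\bar\sigma}p(\sigma)\,d\sigma .$$

We have $p(\sigma)\le1/(1+\sigma)$, strictly when $t(\sigma)>0$. This proves the comparison $R_K^*(D)<\frac12\log(1+\bar\sigma)$ of Section 3.

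Give every worker the profile $\psi_0(\sigma)=\frac12\int_{\sigma\wedge\bar\sigma}^{\bar\sigma}(p+\varepsilon)$, whose rate is $R_K^*(D)+\varepsilon\bar\sigma/2$. Although it was built from the matrices $\Sigma_t$, we claim that

$$P^\psi(\Sigma)\preceq\delta I\qquad\text{for every correlation matrix }\Sigma. \tag{14}$$

Let $s=s^\psi(\Sigma)$ and $P=P(\Sigma,s)$. Minimality gives $s_k\le\bar\sigma$, and

$$s_k=\bar\sigma\quad\text{or}\quad P_{kk}\ge p(s_k)+\varepsilon. \tag{15}$$

As $P_{kk}\le1/(1+s_k)$, this excludes both $s_k=0$ and $t(s_k)=0$. Hence $\lambda_k:=\lambda(t(s_k))\in(1,K]$ satisfies $1/\lambda_k+s_k=1/\delta$. With $\Lambda=\operatorname{diag}(\lambda_k)$ we have $P(\Lambda,s)=\delta I$, so it suffices to show $\Sigma\preceq\Lambda$.

Suppose not. Then $\Sigma w=\mu\Lambda w$ for some $\mu>1$ and $w\ne0$. Put $m_j=\mu\lambda_j$ and $q_j=1/s_j$. Choose $k$ maximizing $(m_k+q_k)w_k^2$, and normalize $w_k=1$.

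*Case $s_k=\bar\sigma$.* Then $m_k=\mu K>K$, while $m_j\le m_k$ and $q_j\ge q_k$ for all $j$. So

$$m_jw_j^2=\frac{m_j}{m_j+q_j}(m_j+q_j)w_j^2\le m_k .$$

By Cauchy–Schwarz, $m_k^2=(\Sigma w)_k^2\le w^\top\Sigma w=\sum_jm_jw_j^2\le Km_k$. This contradicts $m_k>K$.

*Case $s_k<\bar\sigma$.* Take scalar variables $(X_j)\sim\mathcal N(0,\Sigma)$ and $U_j=X_j+\sqrt{q_j}N_j$, with independent standard Gaussians $N_j$. Let $r_k$ be the variance of $\mathbb E[X_k\mid U_j,\ j\ne k]$, so that

$$\frac1{P_{kk}}=s_k+\frac1{1-r_k}.$$

In the symmetric model defining $p(s_k)$, the corresponding variance is $r(\lambda_k,q_k)$, where

$$r(\lambda,q)=\frac{(\lambda-1)^2}{(K-2)\lambda+1+(K-1)q}$$

is increasing in $\lambda\ge1$. Thus (15) implies $r_k<r(\lambda_k,q_k)$.

On the other hand, $\sum_{j\ne k}w_jU_j$ has covariance $m_k-1$ with $X_k$, and its variance is

$$\sum_j(m_j+q_j)w_j^2-2(m_k+q_k)+1+q_k\le(K-2)m_k+1+(K-1)q_k .$$

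Therefore $r_k\ge r(m_k,q_k)>r(\lambda_k,q_k)$, a contradiction. This proves (14).

To treat the unit ball, append the coordinate $\sqrt{1-\|x_k\|^2}$ to $x_k$ and apply Theorem 1 in dimension $d+1$. The resulting encoders remain independent, identically distributed and invariant under $\mathrm{SO}(d)$. By (14), with probability tending to one uniformly over the inputs,

$$\Big\|\sum_kw_k(\hat x_k-x_k)\Big\|^2\le(KD+\varepsilon)\|w\|^2\qquad\text{for all }w\in\mathbb R^K .$$

Run the construction with $D$ slightly decreased and $\varepsilon$ small. By continuity of $R_K^*$, every rate above $R_K^*(D)$ achieves the bound $KD\|w\|^2$. The choice $w=\mathbf 1/K$ gives accuracy $D$ for (1). ∎
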